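\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{Prob}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\sI}{\mathcal{I}}
\newcommand{\Hp}{\mathsf{H}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Hardness of Approximating Sign-Rank and\\ Rank under Relative Interval Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Matrix completion under interval uncertainty includes the problem of finding the least rank of a matrix with prescribed signs, known as the sign-rank.
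We prove that, for an absolute constant $c>0$, every sufficiently large fixed $r$ and every fixed $\eps\in(0,1)$, it is NP-hard to tell whether a fully specified matrix is within entry-wise relative error $\eps$ of a matrix of rank at most $2r+1$, or has sign-rank above $r^{1+c}$.
Hence sign-rank has no polynomial-time constant-factor approximation unless P${}={}$NP, which answers a question of Bhangale and Kopparty.
Unless NP has quasi-polynomial algorithms, a factor $(\log n)^{c'}$ is also out of reach, for some $c'>0$.
\end{abstract}

\section{Motivation}

Suppose that each entry of an unknown $m\times n$ matrix is confined to a known interval.
Mare\v{c}ek, Richt\'arik and Tak\'a\v{c} \cite{MRT} propose to explain such data by solving
\begin{equation}\label{eq:interval}
\min_X\ \rank(X)\quad\mbox{subject to}\quad \underline{X}_{ij}\le X_{ij}\le \overline{X}_{ij}\ \mbox{ for all } i,j .
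\end{equation}
They note that the problem is NP-hard, and prove a stationarity guarantee for coordinate descent on a factorised penalty. One would like to know how close to the minimum rank any efficient method can come.

For entries observed at random there are strong positive results \cite{CR,KLLST}. For worst-case patterns, completion is NP-hard \cite{Peeters}. Large gaps in the rank were obtained by Hardt et al.\ \cite{HMRW} under a colouring conjecture, and by Chawin and Haviv \cite{CH} under P${}\ne{}$NP. These reductions leave unspecified the entries that encode the hidden solution, and require the other entries to be matched at least approximately.

Less is known when no entry is missing. It is NP-hard to decide whether an interval matrix contains a singular matrix \cite{PolRohn}, or a matrix of rank one \cite{GS}. When each interval specifies just a sign, \eqref{eq:interval} is the \emph{sign-rank} problem. Deciding whether the sign-rank is at most $3$ is NP-hard \cite{Basri,BK}, which excludes approximation ratios below $4/3$. The best ratio known for $n\times n$ matrices is $O(n/\log n)$, due to Alon, Moran and Yehudayoff \cite{AMY}. Bhangale and Kopparty \cite{BK} ask whether a constant additive error is achievable. They also ask whether a constant ratio is achievable for patterns which may contain zeros. We are not aware of an earlier answer to either question.

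We answer both in the negative, assuming P${}\ne{}$NP. For every large fixed $r$ and fixed $\eps\in(0,1)$, Theorem~\ref{thm:main} shows that it is NP-hard to distinguish the following two cases for a matrix $A$ with no missing or zero entries:
\begin{itemize}
\item some $X$ of rank at most $2r+1$ has $|X_{ij}-A_{ij}|\le\eps|A_{ij}|$ for all $i,j$;
\item every matrix with the signs of $A$ has rank above $r^{1+c}$.
\end{itemize}
The two cases come from two uses of \eqref{eq:interval}.

\subsection{Collaborative Filtering with Binary Ratings}

If users only report whether they like a product, the number of latent features needed to explain the reports is the sign-rank. Models with few features generalise well \cite{SAJ}. The logarithm of the same quantity is, up to an additive constant, the unbounded-error communication complexity of the matrix \cite{PS}. Our result says that the number of features is hard to estimate within any constant factor, even if every user has rated every product.

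\subsection{Data of Finite Relative Precision}

Measurements and floating-point numbers usually carry a relative error. The matrix
\[
\begin{pmatrix}1&2&3\\ 2&4.02&6\\ 3&6&8.95\end{pmatrix}
\]
has rank $3$, but changing two entries by less than $1\%$ each gives rank $1$. With exact entries, Gaussian elimination finds the rank. With any fixed positive relative uncertainty, the least consistent rank becomes NP-hard to approximate within any constant factor.

\section{The Problem}

Let $A$ be a real matrix without zero entries and let $0<\eps<1$. Define
\begin{align*}
\rank_\eps(A)&:=\min\{\rank(X) : |X_{ij}-A_{ij}|\le \eps|A_{ij}|\mbox{ for all }i,j\},\\
\rank_\pm(A)&:=\min\{\rank(X) : X_{ij}A_{ij}>0\mbox{ for all }i,j\}.
\end{align*}
Clearly $\rank_\pm(A)\le\rank_\eps(A)$. Both are instances of \eqref{eq:interval}: by scaling, the second may use the intervals $[1,\infty)$ and $(-\infty,-1]$.

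We reduce from \emph{Label Cover}. An instance is a simple bipartite graph on $V\cup U$, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e=(v,u)$. Labels $a$ at $v$ and $b$ at $u$ satisfy $e$ if $\pi_e(a)=b$. The \emph{value} is the largest fraction of edges satisfied by one labelling. The PCP and parallel repetition theorems \cite{ALMSS,Raz} give a constant $\gamma>0$ with the following property. For every $\nu\ge1$, a 3-CNF formula of size $N$ can be mapped in time $N^{O(\nu)}$ to an instance with $|\Sigma|=7^\nu$, of value $1$ if the formula is satisfiable and at most $2^{-\gamma\nu}$ otherwise.

Fix a rational $0<c\le\min\{1/400,\gamma/1600\}$. For an integer $r$, put
\[
\ell:=\lceil r^c\rceil,\qquad K:=\ell r,\qquad k:=\ell^{14},\qquad h:=\ell^{16},\qquad \delta:=2^{-K^4}.
\]
Here $K$ is the rank we shall exclude. Taking $\nu=\lfloor(\log_7 r)/25\rfloor$ gives $2^{-\gamma\nu}=O(r^{-\gamma/75})$, so we may work under the following assumption.

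\begin{assumption}\label{as:lc}
The integer $r$ exceeds an absolute constant, $1/\eps\ge2$ is an integer, and $|\Sigma|\le r^{1/25}$. The value of the instance is either $1$ or less than $1/(4\ell^{20})$.
\end{assumption}

Let $D:=\Sigma\times\{1,\dots,h\}$ and $d:=|D|\le r^{1/10}$. For $s=(a,l)\in D$ and $\sigma\in\{\pm1\}^h$, write $\pi_e(s):=\pi_e(a)$ and $\sigma_s:=\sigma_l$.

Throughout, $C$ denotes absolute constants, and $o(\cdot)$ refers to $r\to\infty$, uniformly in everything else. We write $|\cdot|$ for the Euclidean norm and $\Sp$ for the unit sphere of $\R^r$ with its uniform probability measure. For a random vector or matrix, $\|\cdot\|_q$ is the $L_q$ norm of its Euclidean or Frobenius norm.

\section{The Method}

\begin{algorithm}[t]
\caption{From Label Cover to a fully specified matrix}\label{alg}
\begin{algorithmic}[1]
\item[] Input: a Label Cover instance, $r$, $\eps$
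\item[] Output: a rational matrix $A$ without zero entries
\STATE number the clusters $(v,x)\in V\times\sN^D$ by $i=1,2,\dots$
\STATE create rows $(i,1),\dots,(i,h)$ for every cluster $i$
\FOR{$u\in U$ and $y\in\sN^\Sigma$}
\FOR{every set $\sI$ of at most $r$ clusters aligned with $(u,y)$}
\STATE create the column $(u,y,\sI)$ given by \eqref{eq:A}
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

The reduction is Algorithm~\ref{alg}. Each row and column carries one vector of $\R^r$ per label, and a labelling selects which vectors to multiply. An entry is informative when all consistent pairs of labels give nearly the same, very small, inner product.

The other entries must be filled in without knowing the labelling. A polynomial of degree $r$ does this at a cost of $r+1$ in the rank, but it leaves only $r$ positions per column untouched. We therefore let each position be a \emph{cluster} of $h$ rows, and show that $r$ clusters can constrain far more than $r$ dimensions.

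Several ingredients are borrowed. Decoding labels from low-degree components is the usual long-code method \cite{Hastad}. The normalisation in Section~\ref{sec:norm} is Forster's \cite{Forster}, in the form for subspaces familiar from Brascamp--Lieb inequalities \cite{BCCT}. Klartag and Regev \cite{KR} combined averages over subspheres with hypercontractivity. Polynomial columns and the counting of sign patterns appear in Alon, Frankl and R\"odl \cite{AFR}.

\subsection{Rows and Columns}

Let $\eta:=\eps\delta/(4r)$, and let $\sN$ consist of the points of $\eta\mathbb{Z}^r$ of norm at most $2$. For $x\in\Sp$, let $[x]\in\sN$ be obtained by rounding each coordinate down. Tuples are rounded component-wise. For $x,y\in\Sp$,
\begin{equation}\label{eq:round}
|\langle[x],[y]\rangle-\langle x,y\rangle|\le 3\eta\sqrt r\le\eps\delta .
\end{equation}

A \emph{cluster} is a pair $(v,x)\in V\times\sN^D$. It is \emph{aligned} with $(u,y)\in U\times\sN^\Sigma$, with \emph{pattern} $\sigma\in\{\pm1\}^h$, if $e=(v,u)$ is an edge and
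\[
|\langle x_s,y_{\pi_e(s)}\rangle-\delta\sigma_s|\le\eps\delta\qquad\mbox{for all } s\in D .
\]
The pattern is unique, since $\eps<1$. The entry in row $(i,l)$ and column $(u,y,\sI)$ is
\begin{equation}\label{eq:A}
A_{(i,l),(u,y,\sI)}:=
\begin{cases}
\delta\sigma_l,&\mbox{if $i\in\sI$ and $i$ has pattern $\sigma$,}\\[2pt]
\frac4\eps\prod_{i'\in\sI}(i-i'),&\mbox{if } i\notin\sI .
\end{cases}
\end{equation}

\begin{lemma}\label{lem:complete}
If the instance has value $1$, then $\rank_\eps(A)\le2r+1$.
\end{lemma}
\begin{proof}
Let the labels $a(v)$, $b(u)$ satisfy all edges. For the cluster $(v,x)$ numbered $i$, set
\[
X_{(i,l),(u,y,\sI)}:=\langle x_{(a(v),l)},y_{b(u)}\rangle+\frac4\eps\prod_{i'\in\sI}(i-i').
\]
The first term has rank at most $r$. In each column, the second is a polynomial in $i$ of degree at most $r$, so it has rank at most $r+1$. If $i\in\sI$, the product vanishes, and alignment bounds the error by $\eps\delta$. If $i\notin\sI$, the error is at most $4$, while the entry of $A$ has modulus at least $4/\eps$.
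\end{proof}

\subsection{Row Normalisation}\label{sec:norm}

From here to the end of Section~\ref{sec:final}, suppose that $\rank_\pm(A)\le K$. Then rows and columns have vectors in $\R^K$ whose inner products have the signs of $A$. Let $L_i\in\R^{K\times h}$ have the row vectors of cluster $i$ as its columns.

The sign conditions are open, so we may take the $L_i$ to be generic. Each then has rank $h$, and
\begin{equation}\label{eq:generic}
\#\{i:\det(W^TL_i)=0\}\le hK\quad\mbox{for all } W\in\R^{K\times h}\mbox{ with } W^TW=I .
\end{equation}
Indeed, for fixed $W$ the determinant vanishes on a hypersurface. The tuples of $hK+1$ matrices sharing such a $W$ thus form a semialgebraic set of dimension at most $hK+(hK+1)(hK-1)<(hK+1)hK$.

Fix $v\in V$. Let $x$ be uniform in $\Sp^D$, and let $L(x)$ be the matrix of the cluster $(v,[x])$.

\begin{lemma}\label{lem:forster}
There is an invertible $T_v\in\R^{K\times K}$ such that the orthogonal projector $P(x)$ onto the column space of $T_vL(x)$ satisfies $\E P(x)=(h/K)I$.
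\end{lemma}
\begin{proof}
We minimise $\Psi(Q):=\E\log\det(L(x)^TQL(x))$ over $Q\succ0$ with $\det Q=1$. Let $\lambda_1\ge\dots\ge\lambda_K$ be the eigenvalues of $Q$, and let $W$ hold its first $h$ orthonormal eigenvectors. Then
\[
\det(L_i^TQL_i)\ge\max\{\lambda_1\cdots\lambda_h\det(W^TL_i)^2,\ \lambda_K^h\det(L_i^TL_i)\}.
\]
By \eqref{eq:generic} and compactness, the $(hK+1)$-th smallest of the numbers $|\det(W^TL_i)|$ is bounded away from zero uniformly in $W$. Use the second bound for the $hK$ smallest, and the first for the rest. Each cluster has probability at most $\eta\sqrt r\le\delta$, so the exceptions have total probability $\beta\le1/(2K)$. Since $\sum_{j\le h}\log\lambda_j\ge h|\log\lambda_K|/(K-1)$,
\[
\Psi(Q)\ge h\Big(\frac{1-\beta}{K-1}-\beta\Big)|\log\lambda_K|-C_0\ge\frac{h}{2K}|\log\lambda_K|-C_0,
\]
where $C_0$ does not depend on $Q$. Hence a minimiser $Q$ exists. Put $T_v:=Q^{1/2}$. Differentiating along $T_ve^{tB}T_v$ gives $\E\tr(P(x)B)=0$ for every traceless symmetric $B$. So $\E P(x)$ is a multiple of $I$, and its trace is $h$.
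\end{proof}

Write $\rho:=P(x)/h$, suppressing $v$. Thus
\begin{equation}\label{eq:rho}
0\preceq\rho\preceq I/h,\qquad \tr\rho=1,\qquad \E\rho=I/K .
\end{equation}
For a non-zero $g\in\R^K$, put $w_v(g):=T_v^{-T}g/|T_v^{-T}g|$. Its inner products with the columns of $T_vL_i$ have the same signs as those of $g$ with the columns of $L_i$.

\subsection{Row and Column Sampling}

We use standard facts about spherical harmonics \cite{AH}. The space $L_2(\Sp)$ is the orthogonal sum of the spaces $\sH_j$ of harmonics of degree $j$. If a random pair $(y,y')\in\Sp^2$ has an orthogonally invariant law, then the Funk--Hecke formula gives
\begin{equation}\label{eq:FH}
\E\,\varphi(y)\psi(y')=\E\,G_j(\langle y,y'\rangle)\cdot\langle\varphi,\psi\rangle\qquad(\varphi\in\sH_j,\ \psi\in L_2(\Sp)).
\end{equation}
Here $G_j$ is a polynomial of degree $j$, with $G_j(1)=1$ and $|G_j|\le1$ on $[-1,1]$. Explicitly,
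\begin{equation}\label{eq:laplace}
G_j(t)=\E\big(t+\mathrm{i}\,\zeta\sqrt{1-t^2}\big)^j,
\end{equation}
where $\zeta$ is a coordinate of a uniform unit vector of $\R^{r-1}$. The space $\sH_2$ consists of the functions $y^TBy$ with $B$ symmetric and traceless, and $\|y^TBy\|_2^2=2\|B\|_F^2/(r(r+2))$. Let $\Hp$ be the orthogonal projection onto $\sH_2$, applied entry-wise to vector-valued functions.

Let $\Phi=\sum_b\varphi_b(y_b)$, where the $y_b\in\Sp$ are independent and uniform, and the entries of each $\varphi_b$ lie in $\sH_2$. Then
\begin{equation}\label{eq:hyper}
\|\Phi\|_q\le2q\|\Phi\|_2\qquad(q\ge2).
\end{equation}
To see this in the scalar case, write $y_b=g_b/|g_b|$ with standard Gaussian $g_b$. Then $\Phi$ is a conditional expectation of the quadratic polynomial $r^{-1}\sum_b|g_b|^2\varphi_b(y_b)$, whose $L_2$ norm is $\sqrt{1+2/r}\,\|\Phi\|_2$. The $L_q$ norm of a Gaussian quadratic polynomial is at most $q-1$ times its $L_2$ norm \cite{Janson}. Minkowski's inequality gives the vector case.

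Consequently, every vector-valued $\varphi$ on $\Sp$ with $|\varphi|\le r$ satisfies
\begin{equation}\label{eq:level}
\|\Hp\varphi\|_2\le C(\E|\varphi|+r^{-3})\log r .
\end{equation}
Indeed, $\|\Hp\varphi\|_2^2=\E\langle\varphi,\Hp\varphi\rangle\le(\E|\varphi|)^{1-1/q}r^{1/q}\cdot2q\|\Hp\varphi\|_2$ by H\"older's inequality, and we take $q=\log r$.

\medskip
Now fix an edge $e=(v,u)$ and write $\pi=\pi_e$. The \emph{fibre} of $b\in\Sigma$ is $\{s\in D:\pi(s)=b\}$, of size $d_b$. Draw $x\in\Sp^D$ uniformly. Then, independently for each $b$, draw $y_b$ uniformly among the unit vectors orthogonal to all $x_s$ in the fibre of $b$. The marginal of $y$ is uniform on $\Sp^\Sigma$, whatever the edge.

\begin{lemma}\label{lem:expand}
Let $\varphi(x)$ be a square-integrable vector-valued function, and let $\varphi_s:=\E[\varphi\mid x_s]$. Then
\[
\Big\|\E[\varphi\mid y]-\E\varphi+\frac1r\sum_{s\in D}(\Hp\varphi_s)(y_{\pi(s)})\Big\|_2\le Cdr^{-3/2}\|\varphi\|_2 .
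\]
\end{lemma}
\begin{proof}
It suffices to treat scalar functions. Let $M\psi:=\E[\psi(y)\mid x]$, which is a tensor product of operators $M_b$, one per fibre. Define $\widetilde M$ to fix constants, to map $\psi(y_b)$ to $-r^{-1}\sum_{\pi(s)=b}\psi(x_s)$ when $\psi\in\sH_2$, and to vanish on the orthogonal complement of these functions. By taking adjoints, it is enough to bound the norm of $M-\widetilde M$.

By \eqref{eq:FH}, $M_b^*M_b$ acts on $\sH_j$ as the scalar $\mu_j:=\E G_j(t)$, where $t$ is the inner product of two independent uniform unit vectors of $\R^{r-d_b}$. Thus $\mu_0=1$, and $\mu_j=0$ for odd $j$. We have $\E t^2=1/(r-d_b)$ and $\E t^4=3/((r-d_b)(r-d_b+2))$, so \eqref{eq:laplace} gives
\begin{align*}
\mu_2&=\frac{d_b}{(r-1)(r-d_b)},\\
\mu_4&=\E\Big[t^4-\frac{6t^2(1-t^2)}{r-1}+\frac{3(1-t^2)^2}{r^2-1}\Big]=\frac{3-6+3}{r^2}+O(d/r^3),\\
\mu_j&\le\E(t^2+\zeta^2)^3\le C/r^3\qquad(j\ge6).
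\end{align*}
The complement above is spanned by products of harmonics that have a factor of odd degree, a factor of degree at least $4$, or two factors of degree $2$. There $M$ has squared norm at most $C(d/r^3+d^2/r^4)$.

It remains to consider $\psi(y_b)=y_b^TBy_b$ with $\tr B=0$. Write the projector onto the span of the fibre as $\sum_sx_sx_s^T+Z$. Then
\[
M\psi=-\frac1{r-d_b}\Big(\sum_{\pi(s)=b}\psi(x_s)+\tr(ZB)\Big).
\]
Almost surely, $Z$ is traceless and $\|Z\|_F^2=\sum_{s\ne s'}\langle x_s,x_{s'}\rangle^2$, which has mean $d_b(d_b-1)/r$. The law of $Z$ is invariant under orthogonal conjugation, and this action is irreducible on the traceless symmetric matrices, a space of dimension $(r+2)(r-1)/2$. Hence
\[
\E(\tr ZB)^2=\frac{d_b(d_b-1)}{r-1}\|\psi\|_2^2 .
\]
Also $\|\sum_s\psi(x_s)\|_2=\sqrt{d_b}\,\|\psi\|_2$. It follows that $\|(M-\widetilde M)\psi\|_2\le Cd_br^{-3/2}\|\psi\|_2$. Sum over $b$.
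\end{proof}

Call a tuple of unit vectors \emph{spread} if its pairwise inner products have modulus at most $1/(2d)$. The next lemma passes from zero inner products to any prescribed pattern.

\begin{lemma}\label{lem:tilt}
Let $\sigma\in\{\pm1\}^h$. Let $\mathcal A\subseteq\Sp^D$ and $\mathcal B\subseteq\Sp^\Sigma$ be measurable, with every member of $\mathcal A$ spread. Suppose that no pair in $\mathcal A\times\mathcal B$ satisfies
\begin{equation}\label{eq:exact}
\langle x_s,y_{\pi(s)}\rangle=\delta\sigma_s\qquad\mbox{for all } s\in D .
\end{equation}
Then $\Prob(x\in\mathcal A,\ y\in\mathcal B)\le Cd^2\delta^{1/3}$.
\end{lemma}
\begin{proof}
If the vectors in the fibre of $b$ are spread, let $\xi_b$ be the vector in their span with $\langle x_s,\xi_b\rangle=\sigma_s$ throughout the fibre. Their Gram matrix is at least $I/2$, so $|\xi_b|^2\le2d$. Otherwise let $\xi_b:=0$. Put
\[
\alpha_b:=\delta|\xi_b|,\qquad y_b':=\sqrt{1-\alpha_b^2}\,y_b+\delta\xi_b\in\Sp .
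\]
For spread $x$, the pair $(x,y')$ satisfies \eqref{eq:exact}. Hence $\Prob(x\in\mathcal A,\,y'\in\mathcal B)=0$. Let $M_b'\psi:=\E[\psi(y_b')\mid x]$. The probability to be bounded is at most the norm of $\bigotimes_bM_b-\bigotimes_bM_b'$. All factors are contractions, so this is at most the sum of the norms of $M_b-M_b'$.

Let $j_0:=\delta^{-2/3}$. Markov's inequality for polynomials gives $1-G_j(t)\le j^2(1-t)$, and $\langle y_b,y_b'\rangle\ge1-2d\delta^2$. So if $\psi$ involves only degrees up to $j_0$, then \eqref{eq:FH} gives
\[
\|(M_b-M_b')\psi\|_2^2\le\E(\psi(y_b)-\psi(y_b'))^2\le4d\delta^2j_0^2\|\psi\|_2^2 .
\]
For higher degrees, \eqref{eq:laplace} gives
\[
|G_j(t)|\le\E\, e^{-j(1-t^2)(1-\zeta^2)/2}\le\frac{C}{j(1-t^2)},
\]
because a coordinate $\zeta$ of a uniform unit vector in dimension at least $4$ has $\E(1-\zeta^2)^{-1}\le2$. Two copies of $y_b'$, independent given $x$, have inner product $t'=\alpha_b^2+(1-\alpha_b^2)t$, with $t$ as in Lemma~\ref{lem:expand}. Since $1-t'^2\ge(1-t^2)/2$, both $|\E G_j(t)|$ and $|\E G_j(t')|$ are at most $C/j$. By \eqref{eq:FH}, $M_b$ and $M_b'$ have norm at most $Cj_0^{-1/2}$ on degrees above $j_0$. Thus $M_b-M_b'$ has norm at most $C\sqrt d\,\delta^{1/3}$, and there are at most $d$ labels $b$.
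\end{proof}

\subsection{Label Decoding}

We next show that $\E[\rho\mid y]$ differs from $I/K$ essentially through a few labels only.

\begin{lemma}\label{lem:decode}
Each $v\in V$ has weights $p_s\ge0$, $s\in D$, of sum at most $2$, with the following property. For an edge $e$ at $v$, let
\[
S_e:=\Big\{b\in\Sigma:\sum_{\pi_e(s)=b}p_s\ge\ell^{-3}\Big\}.
\]
There is a matrix function $J_e(y)=\sum_{b\in S_e}J_{e,b}(y_b)$, where the entries of each $J_{e,b}$ lie in $\sH_2$, such that
\begin{align}
\big\|r\big(I/K-\E[\rho\mid y]\big)-J_e\big\|_2&=o(1/\ell),\label{eq:dec1}\\
\|w^TJ_ew\|_2&\le C\ell^5(\log r)/K\quad\mbox{for each fixed unit } w.\label{eq:dec2}
\end{align}
\end{lemma}
\begin{proof}
Let $\rho_s:=\E[\rho\mid x_s]$. Let $\Pi_s$ be its spectral projector for the eigenvalues above $r^{-1/4}$. Put
\[
\rho_s^+:=\rho_s\Pi_s,\qquad p_s:=\E\tr\rho_s^+,\qquad\overline\Gamma:=\sum_s\E\rho_s^+ .
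\]
The $\Pi_s$ are independent, and $\E\Pi_s\preceq r^{1/4}I/K$. So for $s\ne s'$,
\[
\E\|\Pi_s\Pi_{s'}\|_F^2=\tr(\E\Pi_s\,\E\Pi_{s'})\le r^{-1/2}.
\]
Their sum $\Xi$ satisfies $\Xi^2=\Xi+\sum_{s\ne s'}\Pi_s\Pi_{s'}$. Using $\|\Xi\|_{\rm op}\le(1+\|\Xi\|_{\rm op}^2)/2$, we obtain $\E\|\Xi\|_{\rm op}^2\le1+2d^2r^{-1/4}\le4$. For every fixed orthogonal projector $\Theta$, the Cauchy--Schwarz inequality and \eqref{eq:rho} now give
\begin{equation}\label{eq:mono}
\tr(\Theta\overline\Gamma)=\E\tr(\Theta\rho\,\Xi)\le\sqrt{\E\tr(\Theta\rho)\cdot\E\tr(\Xi\rho\,\Xi)}\le2\sqrt{\tr\Theta/K}.
\end{equation}
With $\Theta=I$, this says that $\sum_sp_s=\tr\overline\Gamma\le2$.

Regard each $\rho_s^+$ as a function on $\Sp$, and let $\Gamma_b:=\sum_{\pi_e(s)=b}\rho_s^+$. This function is positive semidefinite, with trace at most $d$. Since $\|\rho_s-\rho_s^+\|_F\le r^{-1/8}$, Lemma~\ref{lem:expand} gives
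\[
\Big\|r\big(I/K-\E[\rho\mid y]\big)-\sum_b(\Hp\Gamma_b)(y_b)\Big\|_2\le Cdr^{-1/2}+dr^{-1/8}=o(1/\ell).
\]
The summands are independent with mean zero, and $\E\|\Gamma_b\|_F\le\sum_{\pi_e(s)=b}p_s$. By \eqref{eq:level}, the sum over $b\notin S_e$ has $L_2$ norm at most $C\ell^{-3/2}\log r=o(1/\ell)$.

Now let $\Theta$ be the spectral projector of $\overline\Gamma$ for the eigenvalues above $\ell^5/K$. Then $\tr\Theta\le2K\ell^{-5}$, so $\tr(\Theta\overline\Gamma)\le3\ell^{-5/2}$ by \eqref{eq:mono}. Put $\Gamma_b':=(I-\Theta)\Gamma_b(I-\Theta)$. We have
\[
\|\Gamma_b-\Gamma_b'\|_F\le2\|\Theta\Gamma_b\|_F\le2\sqrt{\tr(\Theta\Gamma_b)\tr\Gamma_b},
\]
and hence $\sum_b\E\|\Gamma_b-\Gamma_b'\|_F\le5\ell^{-5/4}$. By \eqref{eq:level}, replacing $\Gamma_b$ by $\Gamma_b'$ for all $b\in S_e$ costs at most $C\ell^{-5/4}\log r=o(1/\ell)$. This proves \eqref{eq:dec1} with $J_{e,b}:=\Hp\Gamma_b'$.

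Finally, the functions $w^T\Gamma_b'w$ are non-negative, and their means sum to at most $\ell^5/K$. Applying \eqref{eq:level} to each gives \eqref{eq:dec2}.
\end{proof}

\subsection{The Final Step}\label{sec:final}

A column can refer to only $r$ clusters. The following lemma shows that far fewer suffice to push its vector close to the kernel of $\E[\rho\mid y]$.

\begin{lemma}\label{lem:few}
For each edge $e=(v,u)$ there is a matrix function $F_e$ with
\[
0\preceq F_e(y)\preceq\E[\rho\mid y],\qquad\E\tr\big(\E[\rho\mid y]-F_e(y)\big)\le r^{-3},
\]
and the following property. For almost every $y\in\Sp^\Sigma$ there is a set $\sI_e(y)$ of at most $C(K/h)\log r$ clusters at $v$, all aligned with $(u,[y])$, such that
\[
w_v(g)^TF_e(y)\,w_v(g)\le\frac1{4K}
\]
for every $g\ne0$ for which the signs of $L_i^Tg$ are the pattern of $i$, for all $i\in\sI_e(y)$.
\end{lemma}
\begin{proof}
Consider the $h$ columns $f_1,\dots,f_h$ of $T_vL(x)$. Omitting one at a time gives $h$ hyperplanes in their span. A random unit vector of the span lies within $h^{-2}$ of a given hyperplane with probability at most $h^{-3/2}$. So some unit vector $z$ of the span is further than $h^{-2}$ from all of them. The ball of radius $h^{-2}$ around $z$, within the span, then lies in the cone generated by $\sigma_1f_1,\dots,\sigma_hf_h$, for some signs $\sigma$. Therefore
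\begin{equation}\label{eq:cone}
\sigma_l\langle w,f_l\rangle>0\mbox{ for all } l\quad\Longrightarrow\quad\langle w,z\rangle\ge h^{-2}|P(x)w| .
\end{equation}
Choose $z=z(x)$ and $\sigma=\sigma(x)$ to depend only on $[x]$.

Partition the spread tuples $x$ into classes according to $\sigma(x)$ and the rounded entries of $z(x)$ and $P(x)$. With at most $e^{K^3}$ classes, we can ensure that $z$ and $P$ vary by at most $K^{-4}$ in norm within a class. Call a class with signs $\sigma$ \emph{available} for $y$ if it contains tuples $x^+$ and $x^-$ that satisfy \eqref{eq:exact} with $\sigma$ and $-\sigma$, respectively. All sets involved are semialgebraic, and so measurable.

By concentration on the sphere, $x$ fails to be spread with probability at most $2d^2e^{-r/(8d^2)}$. Apply Lemma~\ref{lem:tilt} to each class and each of its two sign vectors, with $\mathcal B$ the set of $y$ for which the required tuple does not exist. It follows that $x$ lies in a class available for $y$, except with probability
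\[
2d^2e^{-r/(8d^2)}+Ce^{K^3}d^2\delta^{1/3}\le r^{-3}.
\]
Let $\rho':=\rho$ on this event and $\rho':=0$ otherwise. Define $F_e(y):=\E[\rho'\mid y]$.

Fix $y$, and draw $\rho_1',\dots,\rho_{n_0}'$ independently from the conditional law of $\rho'$. We use the matrix Chernoff bound \cite{Tropp}: the average of $n_0$ independent $K\times K$ matrices $0\preceq Y\preceq\beta I$ with mean $I$ is at least $I/2$, except with probability $Ke^{-n_0/(8\beta)}$. Apply it to the matrices $\rho_t'+I/(8K)$, multiplied on both sides by the inverse square root of their mean. By \eqref{eq:rho} we may take $\beta=1+8K/h$. So for some $n_0\le C(K/h)\log r$ there is a sample with
\begin{equation}\label{eq:chernoff}
F_e(y)\preceq\frac2{n_0}\sum_t\rho_t'+\frac I{8K}.
\end{equation}
For each non-zero $\rho_t'=P(x)/h$, take $x^+$ and $x^-$ in the class of $x$, and put $(v,[x^+])$ and $(v,[x^-])$ in $\sI_e(y)$. By \eqref{eq:round}, they are aligned with $(u,[y])$, with patterns $\sigma$ and $-\sigma$.

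Suppose that $g$ matches these patterns, and let $w=w_v(g)$. Applying \eqref{eq:cone} to $-w$ at $x^-$ and to $w$ at $x^+$ gives
\[
h^{-2}|P(x^+)w|\le\langle w,z(x^+)\rangle\le\langle w,z(x^+)-z(x^-)\rangle\le K^{-4}.
\]
Hence $|P(x)w|\le(h^2+1)K^{-4}\le1/K$, and $w^T\rho_t'w\le K^{-2}$ for all $t$. Now \eqref{eq:chernoff} gives $w^TF_e(y)w\le2K^{-2}+1/(8K)\le1/(4K)$.
\end{proof}

\subsection{Hardness Analysis}

\begin{theorem}\label{thm:main}
There are absolute constants $c>0$, $C$ and $r_0$ with the following property. Given integers $r\ge r_0$ and $1/\eps\ge2$, and a 3-CNF formula of size $N$, one can compute deterministically, in time $(N/\eps)^{r^C}$, a rational matrix $A$ without zero entries such that:
\begin{enumerate}
\item if the formula is satisfiable, then $\rank_\eps(A)\le2r+1$;
\item if it is not, then $\rank_\pm(A)>r^{1+c}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Pass to Label Cover as in Assumption~\ref{as:lc}, and run Algorithm~\ref{alg}. There are $n_1=|V||\sN|^d$ clusters and at most $|U||\sN|^{|\Sigma|}(n_1+1)^r$ columns, where $|\sN|\le(5/\eta)^r$. This gives the running time. The first claim is Lemma~\ref{lem:complete}. For the second, suppose that the value is less than $1/(4\ell^{20})$ and that $\rank_\pm(A)\le K$.

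\emph{Disjoint label sets.} We claim that some $u\in U$ has a sequence of $k$ edges $e_t=(v_t,u)$, repetitions allowed, whose sets $S_{e_t}$ are pairwise disjoint. Otherwise, take a longest such sequence at each $u$, and let $\Lambda_u$ be the union of its sets. Then $|\Lambda_u|\le2k\ell^3$, and $\Lambda_u$ meets $S_e$ for every edge $e$ at $u$. Label $u$ uniformly from $\Lambda_u$. Independently, give $v$ each label $a$ with probability at least $\frac12\sum_lp_{(a,l)}$. Every edge is then satisfied with probability at least $(2k\ell^3)^{-1}(2\ell^3)^{-1}=1/(4\ell^{20})$, a contradiction. Fix such a vertex $u$ and such edges.

\emph{Few column vectors matter.} The normalisations $T_{v_t}$ may be unrelated, but the tuple $(w_{v_t}(g))_{t\le k}$ depends on only $K$ real variables. Its coordinates are determined, to within $K^{-3}$, by the signs of
\[
(T_{v_t}^{-T}g)_i\qquad\mbox{and}\qquad(T_{v_t}^{-T}g)_i^2-j^2K^{-6}|T_{v_t}^{-T}g|^2,
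\]
where $t\le k$, $i\le K$ and $0\le j\le K^3$. Any $n_2\ge K$ polynomials of degree at most $2$ in $K$ variables have at most $(Cn_2/K)^K$ sign patterns, zeros included \cite{Warren,PolRoy}. Choosing one $g\ne0$ per pattern, we obtain a set $\mathcal W$ of at most $e^{CK\log r}$ tuples of unit vectors. For every $g\ne0$, some $(w_t)\in\mathcal W$ has $|w_t-w_{v_t}(g)|\le K^{-2}$ for all $t$.

\emph{Choosing $y$.} Let $y$ be uniform in $\Sp^\Sigma$. For $(w_t)\in\mathcal W$, put
\[
\Phi(y):=\frac1k\sum_{t\le k}w_t^TJ_{e_t}(y)\,w_t .
\]
The summands have mean zero and depend on disjoint sets of coordinates. By \eqref{eq:dec2},
\[
\|\Phi\|_2\le\frac{C\ell^5\log r}{K\sqrt k}=\frac{C\log r}{K\ell^2}.
\]
Apply \eqref{eq:hyper} with $q=K\log^2r$, and then Markov's inequality. Except with probability $e^{-q}$, we have $|\Phi|\le C\ell^{-2}\log^3r\le1/(10\ell)$. So with probability $1-o(1)$ this bound holds for all members of $\mathcal W$ at once. By \eqref{eq:dec1} and Lemma~\ref{lem:few}, with probability $1-o(1)$ we also have
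\[
\frac1k\sum_{t\le k}\big\|r\big(I/K-F_{e_t}(y)\big)-J_{e_t}(y)\big\|_F\le\frac1{10\ell}.
\]
Fix a $y$ with both properties, for which all the sets $\sI_{e_t}(y)$ exist. For each $(w_t)\in\mathcal W$, the average of $w_t^TF_{e_t}(y)w_t$ is at least $1/K-1/(5\ell r)=4/(5K)$. Since $0\preceq F_{e_t}\preceq I$,
\begin{equation}\label{eq:lower}
\frac1k\sum_{t\le k}w_{v_t}(g)^TF_{e_t}(y)\,w_{v_t}(g)\ge\frac4{5K}-\frac2{K^2}>\frac1{4K}\qquad\mbox{for all } g\ne0 .
\end{equation}

\emph{A column that cannot be realised.} Let $\sI:=\bigcup_t\sI_{e_t}(y)$. Its size is at most $Ck(K/h)\log r=Cr(\log r)/\ell\le r$. So $(u,[y],\sI)$ is a column of $A$. The vector $g$ of this column is non-zero, and by \eqref{eq:A} it matches the pattern of every cluster in $\sI$. By Lemma~\ref{lem:few}, every term of the average in \eqref{eq:lower} is then at most $1/(4K)$. This contradiction shows that $\rank_\pm(A)>K\ge r^{1+c}$.
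\end{proof}

\section{Consequences and a Discussion}

\subsection{Approximating the Rank}

\begin{corollary}
Fix $\eps\in(0,1)$, and consider $m\times n$ rational matrices without zero entries. Approximating either $\rank_\pm$ or $\rank_\eps$ within any constant factor is NP-hard. There is $c'>0$ such that neither has a polynomial-time $(\log mn)^{c'}$-approximation, unless NP has deterministic quasi-polynomial algorithms.
\end{corollary}
\begin{proof}
Decreasing $\eps$ can only increase $\rank_\eps$, so we may assume that $1/\eps$ is an integer. Both quantities are at most $2r+1$ in the first case of Theorem~\ref{thm:main}, and exceed $r^{1+c}$ in the second. The ratio is at least $r^c/3$. For the first statement, take $r$ to be a large constant. For the second, take $r=\lceil\log N\rceil$. The reduction is then quasi-polynomial and $\log mn\le r^{C+2}$ for large $N$, so any $c'<c/(C+2)$ will do.
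\end{proof}

This covers both questions of \cite{BK}, since a constant additive error implies a constant ratio, and patterns without zeros are a special case of patterns with them.

\subsection{Communication Complexity}

\begin{corollary}
Given the truth table of a total two-party Boolean function, it is NP-hard to approximate its unbounded-error communication complexity within the factor $1+c/2$, or within any additive constant.
\end{corollary}
\begin{proof}
By \cite{PS}, the complexity is $\log_2\rank_\pm+O(1)$. In the two cases of Theorem~\ref{thm:main} it is at most $\log_2r+O(1)$ and at least $(1+c)\log_2r-O(1)$. Take $r$ to be a large constant.
\end{proof}

\subsection{Factorised Methods}

The method of \cite{MRT} searches for factors of a chosen width whose product lies in the intervals. Fix $\eps$ and a large $r$, and suppose that width $2r+1$ is promised to suffice. Unless P${}={}$NP, no polynomial-time method can always find factors of width at most $r^{1+c}$ whose product even has the correct signs, since such factors would certify that the formula is satisfiable. Large numbers are not the cause. For fixed $r$ and $\eps$, the entries of $A/\delta$ are integers of magnitude polynomial in $N$.

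\section{Conclusions}

Rank minimisation under interval uncertainty is NP-hard to approximate within any constant factor, even when every entry is known to a fixed relative precision and the answer need only reproduce the signs. Several questions remain open:

\begin{itemize}
\item The true ratio. Our conditional lower bound of $(\log n)^{c'}$ is far from the upper bound of $O(n/\log n)$ in \cite{AMY}. The gap here is polynomial in $r$, but the matrix has size exponential in a power of $r$.

\item Small ranks. The proof needs $r$ to be much larger than the alphabet. It does not separate sign-rank $3$ from an arbitrary constant.

\item Intervals of equal width. The entries of $A$ differ greatly in magnitude, and so do the widths of their intervals. The theorem makes no claim about a common absolute tolerance.
\end{itemize}

\begin{thebibliography}{99}\small

\bibitem{AFR} N. Alon, P. Frankl, V. R\"odl. Geometrical realization of set systems and probabilistic communication complexity. FOCS, 1985.

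\bibitem{AMY} N. Alon, S. Moran, A. Yehudayoff. Sign rank versus VC dimension. COLT, 2016.

\bibitem{ALMSS} S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM} 45, 1998.

\bibitem{AH} K. Atkinson, W. Han. \emph{Spherical Harmonics and Approximations on the Unit Sphere: An Introduction}. Springer, 2012.

\bibitem{Basri} R. Basri, P. Felzenszwalb, R. Girshick, D. Jacobs, C. Klivans. Visibility constraints on features of 3D objects. CVPR, 2009.

\bibitem{BCCT} J. Bennett, A. Carbery, M. Christ, T. Tao. The Brascamp--Lieb inequalities: finiteness, structure and extremals. \emph{Geom. Funct. Anal.} 17, 2008.

\bibitem{BK} A. Bhangale, S. Kopparty. The complexity of computing the minimum rank of a sign pattern matrix. arXiv:1503.04486, 2015.

\bibitem{CR} E. Cand\`es, B. Recht. Exact matrix completion via convex optimization. \emph{Found. Comput. Math.} 9, 2009.

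\bibitem{CH} D. Chawin, I. Haviv. New hardness results for low-rank matrix completion. arXiv:2506.18440, 2025.

\bibitem{Forster} J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. Syst. Sci.} 65, 2002.

\bibitem{GS} N. Gillis, Y. Shitov. Low-rank matrix approximation in the infinity norm. \emph{Linear Algebra Appl.} 581, 2019.

\bibitem{HMRW} M. Hardt, R. Meka, P. Raghavendra, B. Weitz. Computational limits for matrix completion. COLT, 2014.

\bibitem{Hastad} J. H{\aa}stad. Some optimal inapproximability results. \emph{J. ACM} 48, 2001.

\bibitem{Janson} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem{KLLST} J. Kelner, J. Li, A. Liu, A. Sidford, K. Tian. Matrix completion in almost-verification time. FOCS, 2023.

\bibitem{KR} B. Klartag, O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. STOC, 2011.

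\bibitem{MRT} J. Mare\v{c}ek, P. Richt\'arik, M. Tak\'a\v{c}. Matrix completion under interval uncertainty. arXiv:1408.2467, 2014.

\bibitem{PS} R. Paturi, J. Simon. Probabilistic communication complexity. \emph{J. Comput. Syst. Sci.} 33, 1986.

\bibitem{Peeters} R. Peeters. Orthogonal representations over finite fields and the chromatic number of graphs. \emph{Combinatorica} 16, 1996.

\bibitem{PolRohn} S. Poljak, J. Rohn. Checking robust nonsingularity is NP-hard. \emph{Math. Control Signals Systems} 6, 1993.

\bibitem{PolRoy} R. Pollack, M.-F. Roy. On the number of cells defined by a set of polynomials. \emph{C. R. Acad. Sci. Paris} 316, 1993.

\bibitem{Raz} R. Raz. A parallel repetition theorem. \emph{SIAM J. Comput.} 27, 1998.

\bibitem{SAJ} N. Srebro, N. Alon, T. Jaakkola. Generalization error bounds for collaborative prediction with low-rank matrices. NIPS, 2004.

\bibitem{Tropp} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.

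\bibitem{Warren} H. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133, 1968.

\end{thebibliography}

\end{document}
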